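# Clustering along an association network: matching polynomial-time and low-degree thresholds in the weak-signal Normal-Block model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normal-Block model groups $p$ variables into $q$ clusters and places a Gaussian graphical model on the clusters. It is fitted in the hope that the network and the clustering inform each other. The help that a given network brings to efficient clustering is quantified here, cluster by cluster. The setting is that of many nearly balanced clusters, whose mean size $m$ exceeds a large enough power of $q$, with $\log p=q^{o(1)}$. The noise is spherical with known variance $\sigma^2\ge m$, and the latent covariance matrix is well conditioned, with rows that peak on the diagonal. Exhaustive search then needs about $\sigma^4/m$ observations whatever the network, while existing polynomial-time guarantees need $q$ times more. An index $\Gamma_k$ of the network is introduced. With $q^{\varepsilon}\Gamma_k\sigma^4/m$ observations, a polynomial-time algorithm that does not know the network recovers cluster $k$ exactly. With $q^{-\varepsilon}\Gamma_k\sigma^4/m$ observations, polynomials of degree $q^{\varepsilon/5}$ fail, even when given the labels of all clusters outside an obstructing set. The index has a closed form for sparse networks with positive associations, and on binary trees it takes every order $q^{\kappa}$, $0\le\kappa\le1$. In a sparse network connected by strong edges, knowing one cluster closes the gap up to the factor $q^\varepsilon$.

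## 1. Introduction

Association networks record which entities of a large system, such as genes, proteins or species, depend directly on one another. In a Gaussian graphical model, the network is the support of the precision matrix (Lauritzen, 1996), and it is usually estimated by penalized likelihood (Friedman et al., 2008). When the entities are too numerous, one may group them into clusters and study the network between the clusters.

The Normal-Block model of Tous and Chiquet (2025) formalizes this idea. Each of $p$ variables is a noisy copy of one of $q$ latent variables, which follow a graphical model. These authors fit the clustering and the network jointly, on the grounds that each should help with the other. Their evidence for this is numerical. It leaves open whether the network helps to find the clusters, by how much, and for which networks.

Existing theory clusters first. Bunea et al. (2020) give minimax conditions for recovering the clusters, and Eisenach et al. (2020) test edges once the clusters are recovered. Write $m=p/q$ for the mean cluster size and $\sigma^2$ for the noise variance. When the signal is weak, about $\sigma^4/m$ observations are statistically sufficient. The guarantees for polynomial-time methods require $q$ times more (Bunea et al., 2020; Giraud and Verzelen, 2019). In these bounds, dependence between clusters appears only as an obstacle, through the smallest distance between two latent variables.

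The factor $q$ is believed to be unavoidable when the network is empty. The columns of the data then form a Gaussian mixture with independent Gaussian centres. For this mixture, a computational gap was predicted by Lesieur et al. (2016). Even et al. (2024, 2025) established it for low-degree polynomial estimators, in the framework of Schramm and Wein (2022). Carpentier and Verzelen (2026a,b) treat orthogonal or independent centres in lower dimension. These results concern particular laws of the centres and do not give the threshold of a prescribed network.

In other problems, a part that has been solved can unlock the rest. This is the principle of spatial coupling in coding theory (Kudekar et al., 2011), which has analogues in community detection (Chen et al., 2016). Removing large clusters can also expose smaller ones (Ailon et al., 2015). These works exploit a designed geometry, known locations or unequal sizes. In our setting the variables are exchangeable, the clusters have comparable sizes, and the network is unknown.

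Here, we attach to each cluster $k$ an index $\Gamma_k$, computed from the network, and show that the threshold for this cluster is $\Gamma_k\,\sigma^4/m$ observations, up to a factor $q^{\varepsilon}$. Above it, one polynomial-time algorithm recovers the cluster exactly. Below it, low-degree polynomials fail, even when they are told everything about the clusters outside an obstructing set. We assume a well-conditioned latent covariance whose rows peak on the diagonal, nearly balanced clusters, $\log p=q^{o(1)}$ and a known $\sigma^2\ge m$. The algorithm also needs $m\ge q^{K_\varepsilon}$. In this regime the network leaves the statistical threshold unchanged, but it can remove any part of the computational gap.

Section 2 defines the index and states the results, and Section 3 presents the algorithm. Section 4 computes the index for several families of networks. Proofs are in the appendices.

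**Notations.** We write $|\cdot|$ for cardinality and for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. Limits are taken along a sequence of models with $q\to\infty$. We write $x\lesssim y$ if $x\le q^{o(1)}y$, and $x\asymp y$ if also $y\lesssim x$. These bounds are uniform over the clusters and sets involved. For a set $A$ of variables, $1_A$ is its indicator vector and $v_A=1_A/|A|$.

## 2. A threshold for each cluster of a network

### 2.1 The Normal-Block model

The $n\times q$ latent matrix $W$ has independent rows with law $\mathcal N(0,\Sigma)$. The network is the support of $\Omega=\Sigma^{-1}$. The labels $c(1),\dots,c(p)$ are independent with law $\alpha$. We observe the $n\times p$ matrix $Y$ with columns
$$Y_j=W_{c(j)}+\sigma Z_j,\qquad Z_j\sim\mathcal N(0,I_n),$$
where $W_k$ is the $k$-th column of $W$, and $W$, $c$ and the $Z_j$ are independent. The clusters are $G_k=\{j:c(j)=k\}$, and $C$ is the $p\times q$ clustering matrix. We put $w_k=q\alpha_k$ and make two hypotheses, in which $2\le L=q^{o(1)}$.

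**(H1)** The eigenvalues of $\Sigma$ and the $w_k$ lie in $[1/L,L]$, and $\Sigma_{kl}\le\Sigma_{kk}-1/L$ for all $k\ne l$.

**(H2)** $m\ge q^9$, $\log p=q^{o(1)}$ and $\sigma^2\ge m$.

For standardized latent variables, the last condition in (H1) follows from the eigenvalue bound. The sample size is measured by
$$g=nm/\sigma^4 .$$
We allow the clusters indexed by a set $\mathcal K\subset[q]$ to be known in advance. The main case is $\mathcal K=\emptyset$.

### 2.2 Network profiles

Let $U\subset[q]$ be a non-empty set of clusters that remain to be found, and let $u=|U|$. A *profile* is a function from $U$ to a Euclidean space, obtained by the following rules.

- The constant $1$ is a profile of order $0$.
- The function $\beta(k)=(\Sigma_{kl})_{l\notin U}$ is a profile of order $1$.
- If $\phi$ and $\psi$ are profiles, so is $k\mapsto\phi(k)\otimes\psi(k)$, and the orders add.
- If $\phi$ is a profile, then $T\phi(k)=u^{-1/2}\sum_{l\in U}w_l\Sigma_{kl}\phi(l)$ is a profile whose order is larger by one.

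With $\|\phi\|_\infty=\max_{k\in U}|\phi(k)|$, we define
$$\gamma(U)=\min\Big\{u,\ \inf_{\operatorname{ord}\phi\ge1}\|\phi\|_\infty^{-2/\operatorname{ord}\phi}\Big\},\qquad \Gamma_k=\max\{\gamma(U):k\in U\subset[q]\setminus\mathcal K\}.$$
We have $\|\beta\|_\infty\le L$ and $\|T\phi\|_\infty\le L^2\|\phi\|_\infty$, so $L^{-4}\le\gamma(U)\le q$.

Informally, correlating a variable of cluster $k$ with the clusters already found gives a statistic with mean $\sqrt g\,\beta(k)$ and unit noise. Correlating it with a weighted average of the remaining variables turns a noisy version of $\phi$ into a noisy version of $\sqrt g\,T\phi$. Thus $\gamma(U)$ is the sample size at which one of these statistics makes some cluster of $U$ stand out, or at which a spectral method succeeds on $U$. Such tree-indexed statistics are familiar from message passing (Deshpande and Montanari, 2015; Montanari and Wein, 2025).

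### 2.3 Main results

**Theorem 2.1.** *Assume (H1) and (H2), and fix $\varepsilon\in(0,1)$. There are a constant $K_\varepsilon$ and a randomized algorithm, running in time polynomial in $n$ and $p$, that uses only $Y,q,\sigma,L,\varepsilon$ and the known clusters. If $m\ge q^{K_\varepsilon}$, then with probability $1-o(1)$:*

1. *every set that it returns is one of the clusters;*
2. *it returns every cluster $G_k$, $k\notin\mathcal K$, such that $g\ge q^{\varepsilon}\Gamma_k$;*
3. *if $g\ge q^\varepsilon\max_k\Gamma_k$, it also returns $\hat\Omega$ with $\|\hat\Omega-\Omega\|\le q^{-3}$, up to relabelling of the clusters.*

For the converse, let $\mathcal R_U$ reveal the label of every variable whose cluster lies outside $U$. The other variables are called *free*.

**Theorem 2.2.** *Assume (H1) and (H2), fix $\varepsilon\in(0,1)$, and let $U$ satisfy $1\le g\le q^{-\varepsilon}\gamma(U)$. With probability $1-o(1)$ over $\mathcal R_U$, the following holds. Let $j\neq j'$ be free and put $x=1\{c(j)=c(j')\}$. Let $f$ be any polynomial of degree at most $q^{\varepsilon/5}$ in the entries of $Y$, with coefficients that may depend on $\mathcal R_U$ and on the parameters. Then*
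$$\operatorname{Cov}(x,f\mid\mathcal R_U)^2\le q^{-\varepsilon/6}\,|U|^{-2}\operatorname{Var}(f\mid\mathcal R_U).$$

Theorem 2.1 is proved in Section 3 and Appendices A and C, and Theorem 2.2 in Appendix B.

**Remark.** The scale $|U|^{-2}$ is that of a single cluster. Knowing one set $G_k$ with $k\in U$ would provide $f=1\{j,j'\in G_k\}$, for which $\operatorname{Cov}^2/\operatorname{Var}\asymp|U|^{-2}$. So when $1\le g\le q^{-\varepsilon}\Gamma_k$, cluster $k$ lies in a set within which low-degree polynomials do not extract even one cluster's worth of information. Revealing $\mathcal R_U$ gives them every label that a sequential method could have found outside $U$.

**Remark.** For the algorithm, $d$ covariates can be projected out, which replaces $n$ by $n-d$. A known diagonal noise covariance with entries in $[\sigma^2/L,\sigma^2]$ reduces to the spherical case by adding independent noise.

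### 2.4 Comparison with the statistical and spectral thresholds

**Proposition 2.3.** *Assume (H1) and (H2), and fix $\varepsilon\in(0,1)$. If $g\ge q^\varepsilon$, exhaustive search recovers all clusters with probability $1-o(1)$. If $g\le q^{-\varepsilon}$, then with probability $1-o(1)$ over the other labels, changing the label of one variable changes the law of $Y$ by $o(1)$ in total variation.*

This is the usual minimax scale, and the proof is in Appendix C. The spectral scale does not depend on the network either. The signal $C\Sigma C^\top$ has norm $\asymp m$, and the sampling noise has norm of order $\sigma^2\sqrt{p/n}$. The two are comparable when $g\asymp q$. The index $\Gamma_k$ says where cluster $k$ lies between these two scales.

## 3. Inference strategy

The algorithm works in rounds. Each round uses the associations with the clusters already found to narrow the search to a small pool of variables, and then extracts a new cluster from that pool.

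If $g<q^{\varepsilon/2}$, it returns nothing, as $\Gamma_k\ge L^{-4}$. If $g>q^2$, it discards observations until $q^{1+\varepsilon}\le g\le q^2$, which is harmless as $\Gamma_k\le q$. We therefore assume $q^{\varepsilon/2}\le g\le q^2$. We divide $Y$ by $\sigma$ and put
$$\lambda=\sigma^{-2},\qquad s=\lceil 8/\varepsilon\rceil,\qquad \tau=q^{\varepsilon/(10s)},\qquad\theta=\tau^{-1/20}.$$
The rows are split into blocks $Y^{(0)},\dots,Y^{(s)}$ of $n_0=\lfloor n/(s+1)\rfloor$ rows each. The variables are split into *layers* $J_0,\dots,J_{s+1}$ of equal size, up to rounding. We put $m_0=m/(s+2)$, $a=\lambda\sqrt{n_0}$ and
$$S=n_0^{-1/2}\big(Y^{(0)\top}Y^{(0)}-n_0I\big).$$
In this section, probabilities are conditional on typical labels, as specified in Appendix A.1.

### 3.1 Validating a candidate

For a set $A$ of variables, let $\bar S_A=v_A^\top Sv_A$. We say that $A$ *passes* if
$$\frac{m_0}{4L}\le|A|\le3Lm,\qquad \bar S_A\ge\frac a{2L},\qquad\|S_{AA}-\bar S_A\mathbf 1\mathbf 1^\top\|\le\theta a|A|.$$
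The cleaning map is $\mathcal C(A)=\{j:(Sv_A)_j\ge\bar S_A-a/(2L)\}$.

**Proposition 3.1.** *With probability $1-o(1)$, the following holds for all sets $A$. If $A$ passes, then $|A\setminus G_k|\le\theta|A|$ for some $k$, and $\lceil\log_2p\rceil+1$ iterations of $\mathcal C$ turn $A$ into $G_k$. If $A$ meets the size condition and $|A\setminus G_k|\le\theta^3|A|$ for some $k$, then $A$ passes.*

### 3.2 Extracting a cluster from a pool

A *pool for $k$* is a set $J\subset J_t$, for some $t\le s$, that has size at most $gm/\sqrt\tau$ and contains at least half of $G_k\cap J_t$. Let $\Pi$ be the projector on the $r=\lceil g\tau^{-1/4}\rceil$ leading eigenvectors of $S_{JJ}$. The *candidates* of $J$ are the sets $\{i\in J:(\Pi S_{Jj})_i\ge b\}$, for $j\in J_{s+1}$ and $b\in\mathbb R$. There are at most $p^2$ of them.

**Proposition 3.2.** *Let $J$ be a pool for $k$ that is independent of block $0$. With probability at least $1-3e^{-q^2}$, one of its candidates $A$ satisfies $|A\triangle(G_k\cap J)|\lesssim m\tau^{-1/4}$.*

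### 3.3 Using the network to build pools

Suppose that the clusters outside $U$ have been found, and call the other variables *unassigned*. For $t=1,\dots,s$, we proceed as follows.

1. Let $\mathcal F_t\subset\mathbb R^{J_{t-1}}$ be spanned by two families. The first consists of the indicators of the sets $G_l\cap J_{t-1}$, $l\notin U$. The second consists of the vectors equal to $P(y^{t-1}_j)$ at unassigned $j$ and to $0$ elsewhere, for polynomials $P$ of degree at most $s$. When $t=1$, $P$ is constant.
2. Let $V_t=\{\sum_jf_jY^{(t)}_j:f\in\mathcal F_t\}$. For $j\in J_t$, let $y_j^t$ be the projection of $Y_j^{(t)}$ on $V_t$, written in an orthonormal basis.
3. Apply the list-decoding algorithm of Diakonikolas et al. (2018) to the $y^t_j$, on $q^3$ disjoint batches of $J_t$. For each non-zero vector $\hat\xi$ returned, form the set of unassigned $j\in J_t$ with $\langle y_j^t,\hat\xi\rangle\ge\tau|\hat\xi|/2$.

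The dimension $r_t$ of $\mathcal F_t$ satisfies $r_t\le q+(r_{t-1}+1)^s$. It is therefore bounded by a power of $q$ that depends only on $\varepsilon$.

**Proposition 3.3.** *Fix $U$ with $|U|>g/\tau$ and $\gamma(U)\le q^{-\varepsilon}g$. With probability at least $1-e^{-q^2/2}$, one of the sets formed in step 3 is a pool for some $k\in U$.*

The three propositions are proved in Appendix A.

### 3.4 The whole algorithm

A round forms the sets of step 3, together with the set of unassigned variables in $J_0$. It tests all their candidates, cleans those that pass, and records the resulting clusters. The algorithm stops when a round finds nothing new. There are at most $q$ rounds, each of polynomial cost.

*Proof of Theorem 2.1, parts 1 and 2.* On the event of Proposition 3.1, only true clusters are recorded. This proves part 1. It also shows that the state before each round is described by a set $U\subset[q]\setminus\mathcal K$.

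Fix a non-empty $U$ with $\gamma(U)\le q^{-\varepsilon}g$. If $|U|\le g/\tau$, the unassigned variables of $J_0$ form a pool. Otherwise Proposition 3.3 provides one. In both cases it is a pool for some $k\in U$, and it does not depend on block $0$. Proposition 3.2 then gives a candidate that passes, because $\tau^{-1/4}$ is smaller than $\theta^3$ by a power of $q$. Cleaning it yields $G_k$.

These two propositions fail with probability at most $2e^{-q^2/2}$, so we may take a union bound over the $2^q$ sets $U$. With probability $1-o(1)$, the final set $U$ is therefore empty or satisfies $\gamma(U)>q^{-\varepsilon}g$. Every $k$ in it has $\Gamma_k>q^{-\varepsilon}g$, which proves part 2. ∎

## 4. Illustrations

### 4.1 Sparse networks

For a set $U$, define its largest row sum and its strongest outgoing edge by
$$R(U)=\max_{k\in U}\sum_{l\in U}|\Sigma_{kl}|,\qquad \omega(U)=\max_{k\in U,\ l\notin U}|\Omega_{kl}|,$$
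with $\omega([q])=0$.

**Proposition 4.1.** *Assume (H1), and suppose that the network has maximal degree $q^{o(1)}$. Then $\gamma(U)\lesssim\omega(U)^{-2}$. If moreover $\Sigma$ has non-negative entries, or if $R([q])\lesssim1$, then*
$$\gamma(U)\asymp\min\big\{|U|/R(U)^2,\ \omega(U)^{-2}\big\}.$$

The proof is in Appendix C. A set of clusters is thus an obstruction when it is large, has no highly central node, and is only weakly tied to the rest.

**Corollary 4.1.1.** *Assume (H1) and maximal degree $q^{o(1)}$, and suppose that the edges with $|\Omega_{kl}|\ge1/L$ form a connected graph on $[q]$.*

1. *If at least one cluster is known, then $\Gamma_k\asymp1$ for all the others.*
2. *If no cluster is known, then $\Gamma_k\asymp\gamma([q])$ for all $k$. For $\Sigma$ with non-negative entries, this is $\asymp q/R([q])^2$.*

Indeed, every $U\ne[q]$ has an outgoing edge of size at least $1/L$, so $\gamma(U)\asymp1$.

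In such a network all clusters become recoverable together. By contrast, the empty network has $\Gamma_k\asymp q-|\mathcal K|$, so knowing one cluster changes nothing. A path with a fixed non-zero correlation between neighbours has $\Gamma_k\asymp q$ if no cluster is known, and $\Gamma_k\asymp1$ if one is.

### 4.2 Hierarchical networks

Let the network be a complete binary tree with $q$ nodes, and let $\Sigma_{kl}=\varrho^{\operatorname{dist}(k,l)}$ for a fixed $\varrho\in(0,2^{-1/2}]$. Suppose that the proportions are equal and that no cluster is known. Appendix C shows that
$$\Gamma_k\asymp q^{\kappa}\ \text{ for all }k,\qquad\kappa=\min\Big\{1,\ \log_2\frac1{2\varrho^2}\Big\}.$$
The network does not change the exponent for $\varrho\le1/2$. The gap then shrinks continuously, and it disappears at $\varrho=2^{-1/2}$. Stronger correlation between clusters makes them easier to find here, although it brings them closer together.

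**Remark.** With mixed signs, profiles of order one do not suffice. Take $q$ odd, equal proportions and $v=q^{-1/2}\mathbf 1$. Let $z_1=0$, and let the other entries of $z$ be $\pm(q-1)^{-1/2}$, with half of each sign. Put $\Sigma=I+\frac14\{(v+e_1)z^\top+z(v+e_1)^\top\}$. Then $\Sigma\mathbf 1$ has bounded entries, but $(\Sigma^2\mathbf 1)_1\ge\sqrt q/16$. Order one would give $\gamma([q])\asymp q$, whereas the profile $T^21$ gives $\gamma([q])\le16\sqrt q$.

## 5. Discussion

The results give a precise meaning to the idea that the network informs the clustering. In the regime studied, the benefit is computational, it can be as large as a factor $q$ in sample size, and it is governed by the indices $\Gamma_k$.

Theorem 2.2 is an unconditional statement about polynomials. It is evidence of hardness for general algorithms, not a proof of it, and the low-degree heuristic has known exceptions (Holmgren and Wein, 2021; Buhai et al., 2025). It concerns the clustering, and does not exclude estimating some features of $\Omega$ without the clusters. The two theorems match only up to $q^{\varepsilon}$, and $K_\varepsilon$ grows quickly as $\varepsilon$ decreases. The algorithm is not designed for practical use, and we do not know whether variational EM reaches the same thresholds. Strongly unequal cluster sizes, ill-conditioned networks and zero-inflated data are not covered.

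## Appendix A. Analysis of the algorithm

### A.1 Conventions and tools

The letter $K$ denotes constants that depend only on $\varepsilon$. A quantity is *negligible* if it is at most $q^Km^{-1/2}$. Finitely many such constants occur, and none depends on $K_\varepsilon$. We choose $K_\varepsilon$ last, so that negligible quantities are at most $q^{-2}$ and the batches fit in a layer.

By Chernoff's bound, the labels have the following properties with probability $1-o(1)$, and we fix such labels.

- $m/(2L)\le|G_k|\le2Lm$ for all $k$.
- $|G_k\cap J_t|/m_0-w_k$ is negligible for all $k$ and $t$.
- Each cluster makes up a fraction at least $1/(2Lq)$ of each batch.

Proposition 3.1 uses only the first property. The rows of $Y$ have covariance $I+\lambda C\Sigma C^\top$, whose eigenvalues lie in $[1,1+2L^2]$ because $\lambda m\le1$. We also have $a^2m\asymp g$ and $n_0\gtrsim gm$. We write $S=M+E$ with $M=aC\Sigma C^\top$.

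We use four known results, in which $y\ge1$.

**(T1)** For $n_0\ge d+y$ independent centred Gaussian vectors in $\mathbb R^d$ with covariance $\Xi$, the sample covariance is within $K\|\Xi\|\sqrt{(d+y)/n_0}$ of $\Xi$ in operator norm, with probability at least $1-2e^{-y}$ (Vershynin, 2018, Section 4.7).

**(T2)** A polynomial of degree at most $2s$ in Gaussian variables is within $Ky^{s}$ standard deviations of its mean, with probability at least $1-e^{-y}$ (Janson, 1997, Theorem 6.7).

**(T3)** For $N$ i.i.d. points in $\mathbb R^d$, the empirical frequencies of all half-spaces are within $K\sqrt{(d+y)/N}$ of their probabilities, with probability at least $1-e^{-y}$. This is the Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3) combined with the bounded differences inequality.

**(T4)** (Diakonikolas et al., 2018, Theorems 1.3 and 3.1.) Fix an integer $b$. Suppose that we are given at least $(d/\delta)^{O_b(1)}$ points of $\mathbb R^d$, a fraction $\delta$ of which are independent draws from $\mathcal N(\xi,I)$. A polynomial-time algorithm returns $O(1/\delta)$ vectors. With probability at least $1/2$, one of them is within $O_b(\delta^{-1/(2b)}\operatorname{polylog}(1/\delta))$ of $\xi$.

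In step 3 we apply (T4) with $\delta=1/(2Lq)$, $b=\lceil10s/\varepsilon\rceil$ and batches of size $q^K$. The error is then at most $\tau/10$.

### A.2 Proof of Proposition 3.1

By (T1) and union bounds, with probability $1-o(1)$,
$$\|E_{AA}\|\lesssim\sqrt{|A|}\ \text{ for all }|A|\le10Lm,\qquad|(Ev_{G_k})_j|\lesssim m^{-1/2}\ \text{ for all }j,k.\tag{A.1}$$
The second bound applies (T1) in the span of $e_j$ and $v_{G_k}$. For a set that meets the size condition, the first gives $\|E_{AA}\|\lesssim a|A|/\sqrt g\le\theta^2a|A|$.

*Nearly pure sets pass.* Suppose that $|A\setminus G_k|\le\theta^3|A|$. A Frobenius norm bound gives $\|M_{AA}-a\Sigma_{kk}\mathbf 1\mathbf 1^\top\|\lesssim\theta^{3/2}a|A|$, and the same bound then holds for $S_{AA}$. Hence $|\bar S_A-a\Sigma_{kk}|\lesssim\theta^{3/2}a$. As $\Sigma_{kk}\ge1/L$, the set passes.

*Sets that pass are nearly pure.* Put $\pi_l=|A\cap G_l|/|A|$, and let $k$ maximize $\pi_l$. The second condition gives $L\pi_k\ge\pi^\top\Sigma\pi\ge1/(3L)$. The third gives $\|M_{AA}-\bar S_A\mathbf 1\mathbf 1^\top\|\le2\theta a|A|$.

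If $\pi_k<1$, apply this matrix to the vectors $v_{A\cap G_k}$ and $v_{A\cap G_k}-v_{A\setminus G_k}$. The entries of the latter sum to zero, so (H1) yields
$$\frac aL\le\frac{2\theta a}{\pi_k\sqrt{1-\pi_k}}.$$
Thus $1-\pi_k\lesssim\theta^2$, and $1-\pi_k\le\theta$ for large $q$.

*Cleaning contracts.* Suppose that $A$ meets the size condition and that $|A\setminus G_k|\le\theta|A|$. Put $e=|A\triangle G_k|\le5Lm$. Up to errors $\lesssim\theta a$, we have $(Mv_A)_j=a\Sigma_{c(j)k}$ and $\bar S_A=a\Sigma_{kk}$. So every $j\in\mathcal C(A)\triangle G_k$ has $|(Ev_A)_j|\ge a/(3L)$. Write
$$v_A=\frac{|G_k|}{|A|}v_{G_k}+h,\qquad h=\frac{1_A-1_{G_k}}{|A|}.$$
By (A.1), every such $j$ has $|(Eh)_j|\ge a/(4L)$. If $e=0$, there is therefore none.

Otherwise, take any $e'\le e$ such variables and apply (A.1) to their union with $A\triangle G_k$. We get $e'a^2\lesssim e|h|^2\lesssim e^2/m^2$, and so $e'\lesssim e/g$. In particular $e'=e$ is impossible, which shows that $|\mathcal C(A)\triangle G_k|\lesssim e/g$. The new set satisfies the same assumptions as $A$, and its error is at most $e/2$. Iterating proves the claim. ∎

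### A.3 Proof of Proposition 3.2

Condition on $J$ and work in block $0$. Put $\zeta=C_J\Sigma e_k$, so that $\zeta_i=\Sigma_{c(i)k}$. Apply (T1) to the rows of $(Y_J,W_k)$ with $y=q^2$. With probability at least $1-2e^{-q^2}$, we have $\|Y_J\|^2\lesssim n_0$ and
$$\|E_{JJ}\|\lesssim\sqrt{|J|}\lesssim am\tau^{-1/4},\qquad\big|\sqrt{\lambda/n_0}\,Y_J^\top W_k-a\zeta\big|^2\lesssim\lambda|J|\le g\tau^{-1/2}.$$

The $(r+1)$-th eigenvalue of $M_{JJ}$ is at most $\operatorname{tr}(M_{JJ})/r\le aL|J|/r\lesssim am\tau^{-1/4}$. By Weyl's inequality,
$$\|(I-\Pi)M_{JJ}(I-\Pi)\|\lesssim am\tau^{-1/4}.$$
Since $\Sigma e_ke_k^\top\Sigma\preceq L\Sigma$, we have $\zeta\zeta^\top\preceq LM_{JJ}/a$. Hence $|(I-\Pi)\zeta|^2\lesssim m\tau^{-1/4}$.

For $j\in G_k\cap J_{s+1}$,
$$S_{Jj}=\sqrt{\lambda/n_0}\,Y_J^\top W_k+n_0^{-1/2}Y_J^\top Z_j.$$
Given $(Y_J,W_k)$, the last terms are independent across these $j$, and their projections by $\Pi$ have mean squared norm $\lesssim r$. There are $\gtrsim m$ such variables. By Markov's inequality, except with probability $e^{-q^2}$, one of these squared norms is at most twice its mean. For that $j$,
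$$|\Pi S_{Jj}/a-\zeta|^2\lesssim m\tau^{-1/4}.$$
The vector $\zeta$ equals $\Sigma_{kk}$ on $G_k\cap J$ and is at most $\Sigma_{kk}-1/L$ elsewhere. The level $b=a(\Sigma_{kk}-1/(2L))$ gives the required candidate. ∎

### A.4 Profiles of bounded order suffice

**Lemma A.1.** *Let $g_1\le u$. If $g_1^{\operatorname{ord}\phi/2}\|\phi\|_\infty\le1$ for every profile of order at most $s$, then $\gamma(U)\ge g_2:=q^{-\varepsilon/4}g_1$ for large $q$.*

*Proof.* Write $\tilde\phi=g_2^{\operatorname{ord}\phi/2}\phi$ and $\|\tilde\phi\|_2^2=\sum_{k\in U}|\tilde\phi(k)|^2$. For orders at most $s$, we have $\|\tilde\phi\|_\infty\le q^{-\varepsilon\operatorname{ord}\phi/8}\le1$. We show by induction that $\|\tilde\phi\|_2\le1$ for all orders at least $s/2$. This implies $\|\tilde\phi\|_\infty\le1$ for every profile, and hence the lemma.

For orders between $s/2$ and $s$, we have $\|\tilde\phi\|_2\le q^{1/2-\varepsilon s/16}\le1$. A profile of larger order has one of two forms.

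- If $\phi=T\psi$, then $\|\tilde\phi\|_2\le L^2\sqrt{g_2/u}\,\|\tilde\psi\|_2\le1$.
- If $\phi=\psi\otimes\psi'$ with $\operatorname{ord}\psi\ge\operatorname{ord}\psi'\ge1$, then $\operatorname{ord}\psi\ge s/2$, and $\|\tilde\phi\|_2\le\|\tilde\psi\|_2\|\tilde\psi'\|_\infty\le1$. ∎

### A.5 Proof of Proposition 3.3

**The embedded mixture.** The noise of layer $J_t$ in block $t$ is not used to build $V_t$. Therefore
$$y^t_j=\xi^t_{c(j)}+z_j\qquad(j\in J_t),$$
where the $z_j$ are independent standard Gaussian vectors, independent of the centres $\xi_k^t$.

Let the columns of $F$ be an orthonormal basis of $\mathcal F_t$, which is independent of block $t$. Put $Q=Y^{(t)}_{J_{t-1}}F$ and $\hat\Xi=Q^\top Q/n_0$. In the basis $Q(Q^\top Q)^{-1/2}$ of $V_t$, we have $\hat\Xi^{1/2}\xi_k^t=\sqrt{\lambda/n_0}\,Q^\top W^{(t)}_k$. Apply (T1) to the rows of $(Q,W^{(t)})$ with $y=q^2$, and use $\lambda\le1/m$. This gives $\hat\Xi\succeq I/2$, $\|\hat\Xi\|\lesssim1$ and
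$$\hat\Xi^{1/2}\xi^t_k=aF^\top C_{J_{t-1}}\Sigma e_k+\text{negligible}.\tag{A.2}$$
As $a^2\|C\Sigma\|^2\lesssim g$, it follows that
$$\sum_k\langle v,\xi_k^t\rangle^2\lesssim g\quad\text{for every unit vector }v.\tag{A.3}$$

Let $H_d$ be the Hermite tensor of order $d$, so that $\mathbb EH_d(\xi+z)=\xi^{\otimes d}$. Expanding it around $\xi$ gives, for $d\le s$ and any tensor $\Theta$,
$$\mathbb E\langle\Theta,H_d(\xi+z)\rangle^2\le K(1+|\xi|)^{2d}|\Theta|^2.\tag{A.4}$$

We also require the following events, for every $t$ and every cluster $l$.

- The frequency of every half-space among the $y_j^t$, $j\in G_l\cap J_t$, differs negligibly from its probability. This follows from (T3).
- Some returned vector is within $\tau/10$ of $\xi^t_l$. This follows from (T4), applied to $q^3$ independent batches.
- If $|\xi_l^t|\le\tau$, the averages of $H_d(y_j^t)$ and of $H_d(y^t_j)^{\otimes2}$ over $G_l\cap J_t$ differ negligibly from their means, for all $d\le s$. This follows from (T2), applied entrywise.

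Together with (A.2), these events fail with probability at most $q^Ke^{-q^2}\le e^{-q^2/2}$. We assume that they hold.

**A long centre gives a pool.** Suppose that $|\xi_k^t|>\tau$ for some $t$ and some $k\in U$. Let $\hat\xi$ be within $\tau/10$ of it, and put $v=\hat\xi/|\hat\xi|$. Then $\langle v,\xi^t_k\rangle\ge0.8\tau$, so the set $J$ formed from $\hat\xi$ contains at least half of $G_k\cap J_t$.

By (A.3), the number of clusters with $\langle v,\xi_l^t\rangle\ge\tau/4$ is $\lesssim g/\tau^2$. Each other cluster contributes at most a fraction $e^{-\tau^2/32}+q^{-2}$ of its variables. Hence $|J|\lesssim gm/\tau^2$, and $J$ is a pool for $k$.

**Some centre is long.** Suppose instead that $|\xi_k^t|\le\tau$ for all $t\le s$ and $k\in U$. Put $\bar g=q^{-\varepsilon/4}g$. Call a profile *simple* if it is $\beta$ or has the form $T\psi$. Every profile is a tensor product of simple ones.

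We claim that, for each simple $\phi$ of order at most $t$, there is a linear map $A$ with $\|A\|\le1$ and
$$A\xi_k^t=\bar g^{\operatorname{ord}\phi/2}\phi(k)+\text{negligible}\qquad(k\in U).\tag{A.5}$$
It suffices to find a linear map $v\mapsto f_v\in\mathcal F_t$ such that, for unit vectors $v$,
$$|f_v|\lesssim\tau^s\sqrt{\bar g/g},\qquad a\langle f_v,C_{J_{t-1}}\Sigma e_k\rangle=\bar g^{\operatorname{ord}\phi/2}\langle v,\phi(k)\rangle+\text{negligible}.\tag{A.6}$$
Indeed, define $A^\top v=\hat\Xi^{1/2}F^\top f_v$. Then $\|A\|\lesssim q^{\varepsilon/10-\varepsilon/8}$, and (A.2) gives (A.5).

We prove (A.6) by induction on $t$. For $\phi=\beta$, take
$$f_v=\frac{\sqrt{\bar g}}a\sum_{l\notin U}v_l\,\frac{1_{G_l\cap J_{t-1}}}{|G_l\cap J_{t-1}|}.$$
The identity in (A.6) is then exact, and $|f_v|^2\lesssim\bar g/(a^2m)\asymp\bar g/g$.

Next let $\phi=T(\phi_1\otimes\dots\otimes\phi_d)$, with $0\le d<t$ and simple $\phi_i$ of order at most $t-1$. Let $A_i$ be their maps at step $t-1$. Take $f_v(j)=0$ at assigned variables, and otherwise
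$$f_v(j)=\frac{\sqrt{\bar g}}{am_0\sqrt u}\,\big\langle v,(A_1\otimes\dots\otimes A_d)H_d(y_j^{t-1})\big\rangle .$$
For $d=0$ the bracket is the scalar $v$. There are $\lesssim um$ unassigned variables, so (A.4) and the control of the averages give $|f_v|^2\lesssim\tau^{2s}\bar g/g$. Averaging within each cluster gives
$$a\langle f_v,C_{J_{t-1}}\Sigma e_k\rangle=\sqrt{\bar g/u}\sum_{l\in U}w_l\Sigma_{kl}\big\langle v,A_1\xi_l^{t-1}\otimes\dots\otimes A_d\xi_l^{t-1}\big\rangle+\text{negligible}.$$
By the induction hypothesis, this is (A.6).

By (A.5), every simple profile of order at most $s$ satisfies $\bar g^{\operatorname{ord}\phi/2}\|\phi\|_\infty\le2\tau$. Taking products, the hypothesis of Lemma A.1 holds with $g_1=\bar g/(4\tau^2)$, and $g_1\le g/\tau<u$. Hence
$$\gamma(U)\ge q^{-\varepsilon/2}g/(4\tau^2)>q^{-\varepsilon}g,$$
contrary to our assumption. ∎

## Appendix B. Proof of the lower bound

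### B.1 Reduction to cumulants

We follow the cumulant method of Schramm and Wein (2022). As in Even et al. (2025), we first integrate out the centres given the labels.

Divide $Y$ by $\sigma$, and in this appendix put $a^2=n\lambda^2=g/m$. Condition on $\mathcal R_U$, and call the variables that are not free *pinned*. The $N$ free labels are independent with law $\bar\alpha_k=w_k/\bar w$ on $U$, where $\bar w=\sum_{k\in U}w_k\ge u/L$. With probability $1-o(1)$, we have $N\le2m\bar w$, and every pinned cluster has at most $2Lm$ variables. Number the variables so that $x=1\{c(1)=c(2)\}$, and put $D=q^{\varepsilon/5}$.

For an ordered pair $e=(j,j')$ of variables, put
$$\Sigma_e=\Sigma_{c(j)c(j')},\qquad\Delta_e=\sum_{i=1}^n\frac{\partial^2}{\partial Y_{ij}\,\partial Y_{ij'}}.$$
For a sequence $\mathbf e=(e_1,\dots,e_t)$, let $\Sigma_{\mathbf e}$ and $\Delta_{\mathbf e}$ be the corresponding products. Let $\kappa(\mathbf e)$ be the joint cumulant of $x,\Sigma_{e_1},\dots,\Sigma_{e_t}$. It satisfies
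$$\mathbb E[x\Sigma_{\mathbf e}]=\sum_{I\subset[t]}\kappa(\mathbf e_I)\,\mathbb E[\Sigma_{\mathbf e_{I^c}}].\tag{B.1}$$

Given the labels, the signal is Gaussian, so Wick's formula gives
$$\mathbb E[f(Y)\mid c]=\sum_{t\ge0}\frac{(\lambda/2)^t}{t!}\sum_{\mathbf e}\Sigma_{\mathbf e}\,\mathbb E[\Delta_{\mathbf e}f(Z)],$$
where the inner sum is over sequences of length $t$. Multiply by $x$, insert (B.1), and apply the same formula to each $\Delta_{\mathbf e}f$. The term $t=0$ is $\mathbb Ex\,\mathbb Ef$, so
$$\operatorname{Cov}(x,f)=\sum_{1\le t\le D/2}\frac{(\lambda/2)^t}{t!}\sum_{\mathbf e}\kappa(\mathbf e)\,\mathbb E[\Delta_{\mathbf e}f(Y)].$$

The inner sum pairs $\mathbb E\nabla^{2t}f(Y)$ with a tensor of squared norm $n^t\sum_{\mathbf e}\kappa(\mathbf e)^2$. The Hermite expansion in the noise and Jensen's inequality give $\sum_{d\ge1}|\mathbb E\nabla^df(Y)|^2/d!\le\operatorname{Var}f$. By the Cauchy–Schwarz inequality and $\binom{2t}t\le4^t$,
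$$\operatorname{Cov}(x,f)^2\le\operatorname{Var}(f)\sum_{1\le t\le D/2}a^{2t}\sum_{\mathbf e}\kappa(\mathbf e)^2.\tag{B.2}$$

### B.2 Moments of connected patterns

The *pattern* of $\mathbf e$ is obtained by replacing each pinned variable with a blank. We view it as a multigraph on the free variables, in which a pair with one blank is a dangling edge. For a pattern $H$, the quantities $\Sigma_H$ and $\kappa(H)$ are tensors, indexed by the ways of filling the blanks with pinned variables. Put
$$\eta^2=2L^5q^{-\varepsilon}.$$

**Lemma B.1.** *Let $H$ be a connected pattern with $t$ edges and $v\ge1$ free vertices, and with no edge joining two blanks. For every vertex $j$ of $H$ and every $k\in U$,*
$$a^tN^{(v-1)/2}\,\big|\mathbb E[\Sigma_H\mid c(j)=k]\big|\le\eta^t.$$

*Proof.* Root $H$ at $j$. We assign the factor $a$ to each edge, and the factor $\sqrt N$ to each vertex other than the root.

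*Trees.* Suppose that $H$ has no cycle, counting loops and multiple edges as cycles. We integrate out the labels from the leaves.

- A dangling edge at a vertex with label $l$ contributes the image of $\beta(l)$ under a linear map of norm at most $a\sqrt{2Lm}=\sqrt{2Lg}$.
- An edge to a child applies the operator $(a\sqrt{Nu}/\bar w)\,T$, and $a^2Nu/\bar w^2\le2Lg$.
- Branches at the same vertex combine by tensor product.

The normalized expectation is thus the image of a profile of order $t$ under a linear map of norm at most $(2Lg)^{t/2}$. It is bounded by $(2Lg/\gamma(U))^{t/2}\le\eta^t$.

*Patterns with cycles.* Let $r\ge1$ be the number of independent cycles. Remove the dangling edges, and then repeatedly remove the vertices of degree one other than the root. What remains is the *core*. The removed parts form trees attached to core vertices. By the first case, such a tree with $t'$ edges contributes a function of the label of its core vertex, of norm at most $\eta^{t'}$.

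The *branch vertices* are the root and the $v_0$ other core vertices of degree at least three. They are joined by $e_0=v_0+r$ paths, possibly closed. Counting degrees gives $2e_0\ge3v_0$, so $v_0\le2r$ and $e_0\le3r$. Given the labels of the branch vertices, the paths are independent.

Consider a path with $\ell$ edges. Its expectation is an entry of a product that alternates $\ell$ copies of $\Sigma_{UU}$ with $\ell-1$ multiplication operators. Each of the latter multiplies by $\bar\alpha_l$ and takes the tensor product with the tree function at $l$. Its norm on square-summable functions is at most $L/\bar w$ times the sup norm of that tree function. Apart from the trees, each interior vertex, together with one edge, therefore contributes at most
$$a\sqrt N\,L^2/\bar w\le L^2\sqrt{2Lg/u}\le\eta .$$

There remain one edge per path and the $v_0$ branch vertices, which contribute at most $(aL)^{e_0}N^{v_0/2}$. Since $g\le q$ and $m\ge q^9$, we have $a^2N\le2Lq^2$ and $a^2\le q^{-8}$. The square of this last contribution is
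$$L^{2e_0}(a^2N)^{v_0}a^{2r}\le L^{2e_0}(4L^2q^{-4})^r\le L^{2e_0}q^{-3r}\le\eta^{2e_0}.$$
Multiplying these bounds and averaging over the branch labels proves the lemma. ∎

### B.3 Summing the cumulants

Call a pattern *attached* if each of its edges is connected to $\{1,2\}$ through free vertices. Otherwise its cumulant vanishes, because its arguments split into two independent groups. For an attached pattern $H$ with $t$ edges, let $v(H)\le t$ be the number of its free vertices other than $1$ and $2$. We claim that
$$a^tN^{v(H)/2}|\kappa(H)|\le(2t)^t\eta^t\,\mathbb Ex.\tag{B.3}$$
For $t=0$ this is an equality, with $0^0=1$. For $t\ge1$ we solve (B.1) for $\kappa(H)$ and use induction.

Merging the vertices $1$ and $2$ gives a connected pattern with $v(H)+1$ vertices. By Lemma B.1,
$$a^tN^{v(H)/2}|\mathbb E[x\Sigma_H]|\le\eta^t\sum_k\bar\alpha_k^2=\eta^t\,\mathbb Ex.$$

Now let $I\subsetneq[t]$ be such that $H_I$ is attached. Every connected component of $H_{I^c}$ contains $1$, $2$ or a vertex of $H_I$, because $H$ is attached. If these components have $v_1,v_2,\dots$ free vertices, it follows that $v(H)-v(H_I)\le\sum_i(v_i-1)$. The components are independent, so Lemma B.1 gives
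$$a^{t-|I|}N^{(v(H)-v(H_I))/2}\,|\mathbb E\Sigma_{H_{I^c}}|\le\eta^{t-|I|}.$$
The claim follows, since $1+\sum_{i<t}\binom ti(2i)^i\le1+(2t-1)^t\le(2t)^t$.

There are at most $N^v(v+3)^{2t}\le N^v(4t)^{2t}$ attached patterns with $t$ edges and $v(H)=v$. By (B.3), the sum in (B.2) is at most
$$(\mathbb Ex)^2\sum_{1\le t\le D/2}(t+1)(8t^2\eta)^{2t}.$$
Here $8t^2\eta\le2D^2\eta\le q^{-\varepsilon/10+o(1)}$ and $\mathbb Ex\le L^2/u$. The sum is therefore at most $q^{-\varepsilon/5+o(1)}u^{-2}$, which proves Theorem 2.2. ∎

## Appendix C. Remaining proofs

### C.1 Theorem 2.1, part 3

Once all clusters are found, put $\hat\Sigma_{kl}=v_{G_k}^\top Sv_{G_l}/a$. Apply (T1) in the span of the $v_{G_k}$, with $y=q$. With probability $1-o(1)$,
$$\|\hat\Sigma-\Sigma\|\lesssim\frac{\sqrt q}{am}\asymp\sqrt{\frac q{gm}}\le q^{-4}.$$
By (H1), $\hat\Omega=\hat\Sigma^{-1}$ satisfies $\|\hat\Omega-\Omega\|\lesssim q^{-4}$. ∎

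### C.2 Proposition 2.3

If $g\ge q^\varepsilon$, test every set of variables and clean those that pass. By Proposition 3.1, this returns exactly the clusters.

For the converse, let $\Xi,\Xi'\succeq I$ be the row covariances of $Y/\sigma$ under two labellings that differ at one variable. If all clusters have size $\lesssim m$, then $|\Xi-\Xi'|^2\lesssim\lambda^2m$. The symmetrized Kullback–Leibler divergence between the two laws of $Y$ is
$$\frac n2\operatorname{tr}\{\Xi^{-1}(\Xi-\Xi')\Xi'^{-1}(\Xi-\Xi')\}\le\frac n2|\Xi-\Xi'|^2\lesssim g.$$
Pinsker's inequality concludes. ∎

### C.3 Proposition 4.1

Let $d$ be the maximal degree and put $V=[q]\setminus U$. From $\Omega\Sigma=I$ we get $\Omega_{UU}\Sigma_{UV}=-\Omega_{UV}\Sigma_{VV}$. Hence
$$\|\beta\|_\infty\le\|\Sigma_{UV}\|\le L^2\|\Omega_{UV}\|\le L^2d\,\omega(U).$$
Conversely, each row of $\Omega_{UV}=-\Omega_{UU}\Sigma_{UV}\Sigma_{VV}^{-1}$ has norm at most $(d+1)L^2\|\beta\|_\infty$. So $\|\beta\|_\infty\asymp\omega(U)$, which gives the first assertion.

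We have $\|T\phi\|_\infty\le LR(U)u^{-1/2}\|\phi\|_\infty$ and $R(U)\ge1/L$. By induction on the order,
$$\gamma(U)\ge\min\{u/(LR(U))^2,\ \|\beta\|_\infty^{-2}\}.$$
If $\Sigma$ has non-negative entries, then $\|T1\|_\infty\ge R(U)/(L\sqrt u)$, which gives the matching upper bound. If $R([q])\lesssim1$, that bound follows from $\gamma(U)\le u$. ∎

### C.4 The binary tree

Let $h$ be the depth, so that $q=2^{h+1}-1$. The matrix $\Omega$ is supported on the tree, has bounded entries, and equals $-\varrho/(1-\varrho^2)$ on each edge.

Let $P$ be the matrix that copies the value of each node to its children, so that $\|P\|=\sqrt2$. The latent vector is $\sum_{i\le h}\varrho^iP^i\epsilon$, where $\epsilon$ has independent coordinates of variance at most one. Therefore $\|\Sigma\|\le(h+1)^2$, and (H1) holds with $L=O(h^2)$.

The row sum of $\Sigma$ at the root is $\sum_{i\le h}(2\varrho)^i$. Decomposing each path into an ascent and a descent shows that every other row sum is at most $(1-\varrho)^{-1}$ times this. Thus $R([q])\asymp\max\{1,(2\varrho)^h\}$, and Corollary 4.1.1 gives the stated exponent. ∎
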